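\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, mathtools}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\kl}{\mathcal K \mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Sharp robust stability of the Douglas-Rachford iteration]{Sharp robust stability of the Douglas-Rachford iteration for a sphere and an affine subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47J25, 39A30, 90C26}
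\keywords{Douglas-Rachford iteration, Lyapunov function, robust $\kl$-stability, iteration complexity}

\begin{abstract}
Giladi proved that the Douglas-Rachford iteration for a sphere and a secant line is robustly $\kl$-stable, with no estimate on the size of the perturbations or on the rate, and asked about the tangent line. By means of an exact energy identity, it is shown that the iteration converges exponentially under explicit perturbations, whose size near the intersection is of optimal order. This includes the tangent case, and holds for affine subspaces of a Hilbert space and with arbitrary under-relaxation. For a subspace at distance $\lambda\in[1/2,1)$ from the centre, the global iteration complexity is determined up to absolute constants.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Hilbert space. For $A\subseteq X$, let $P_Ax$ be the set of points of $A$ nearest to $x$, and let $R_A=2P_A-I$. The Douglas-Rachford method looks for a point common to two sets $A$ and $B$ by iterating the operator
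\begin{align*}
T_{A,B}=\frac{I+R_BR_A}{2}.
\end{align*}
For closed convex sets which intersect, the iterates converge weakly~\cite{LM79}. Without convexity there are local results of some generality~\cite{HL13,Pha16}, while the global behaviour depends on the particular sets. The basic example is that of a sphere and a line.

Throughout, $S$ is the unit sphere of $X$, $M\neq\{0\}$ is a closed subspace, $P$ is the orthogonal projection onto $M$, and $Q=I-P$. Fix $a\in M^\perp$ with $\|a\|\le1$, and put
\begin{align*}
L=a+M,\qquad \lambda=\|a\|,\qquad m=1-\lambda^2,\qquad \rho=\sqrt m.
\end{align*}
Thus $L$ is tangent to $S$ exactly when $\lambda=1$. For $x\ne0$, the operator $T=T_{S,L}$ is
\begin{align}\label{for T}
Tx=\frac{Px}{\|x\|}+\Big(1-\frac1{\|x\|}\Big)Qx+a.
\end{align}
It leaves invariant the open set $\Omega=X\setminus M^\perp$. Write
\begin{align*}
u(x)=\|Px\|,\qquad d(x)=\dist(x,S\cap L),\qquad \nu(x)=Px/u(x)\quad(x\in\Omega).
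\end{align*}
The point of $S\cap L$ nearest to $x\in\Omega$ is $x^*=a+\rho\,\nu(x)$, and $d(x)^2=\|Qx-a\|^2+(u(x)-\rho)^2$.

Suppose for the moment that $X$ is finite dimensional and $L$ is a line, so that $\Omega$ consists of two half-spaces. Borwein and Sims~\cite{BS11} proved local convergence for $\lambda<1$, and showed that for $\lambda=1$ every orbit in $\Omega$ tends to a point $sa$ with $s>1$. Arag\'on Artacho and Borwein~\cite{AB13} found an explicit region of convergence for $\lambda=1/\sqrt2$. Benoist~\cite{Ben15} proved convergence on all of $\Omega$ for $\lambda\in(0,1)$, by showing that
\begin{align*}
F(x)=\tfrac12\|x-a\|^2-\lambda\log\big(1+\sqrt{1-u(x)^2}\big)+\lambda\sqrt{1-u(x)^2}+(\lambda-1)\log u(x)
\end{align*}
decreases along orbits in $\{0<u\le1\}$. His construction was extended to graphs of functions by Dao and Tam~\cite{DT19}. Giladi combined it with a theorem of Kellett and Teel~\cite{KT05} to obtain the result below, whose terminology is explained in Section~\ref{sec stable}.

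\begin{thm}[{\cite[Theorem 2.2]{Gil16}}]\label{thm Gil}
Let $X$ be finite dimensional, let $L$ be a line, and let $\lambda\in[0,1)$. On each half-space of $\Omega$, the iteration $x_{n+1}=Tx_n$ is robustly $\kl$-stable with respect to $(V,V)$, where $V(x)=F(Tx)-F(x^*)$.
\end{thm}

Theorem~\ref{thm Gil} says neither how large the perturbations may be nor how fast the perturbed orbits converge. It also leaves out $\lambda=1$, which is posed as a question in~\cite[Remark 2.2]{Gil16}. Explicit perturbation bounds were later obtained by Giladi and R\"uffer~\cite{GR19}, but for a different problem, in which the sphere is replaced by a pair of lines. For the sphere, the local theory together with~\cite{Ben15} shows that each exact orbit is eventually linearly convergent, without saying when this begins.

In this paper we give explicit perturbation radii and exponential rates for all $\lambda\in[0,1]$, and so answer the question in~\cite{Gil16}. We also show that the dependence of the radii and of the rates on $\lambda$ is of the correct order as $\lambda\to1$. The proofs replace $F$ by
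\begin{align}\label{def E}
\begin{split}
E(x)&=\|Qx-a\|^2+\tfrac12\big(u(x)^2-m\big)-m\log\frac{u(x)}\rho\\
&=\|Qx-a\|^2+\tfrac12\big(u(x)-\rho\big)^2+m\,\varphi\Big(\frac{u(x)}\rho\Big),
\end{split}
\end{align}
where $\varphi(t)=t-1-\log t$, and the last term in each line is omitted if $m=0$. The idea of adding a logarithmic barrier to a quadratic is Benoist's. The advantages of $E$ are that it is defined on all of $\Omega$, that it is convex on each half-space when $L$ is a line, and that $E(x)-E(Tx)$ is a sum of three visibly non-negative terms. Note that
\begin{align}\label{E d}
E\ge\tfrac12 d^2\quad\text{on }\Omega.
\end{align}

Section~\ref{sec prelim} contains the definitions and the main results. The cases $\lambda<1$ and $\lambda=1$ are analysed in Sections~\ref{sec secant} and~\ref{sec tangent}. Robust stability and the lower bounds are deduced in Section~\ref{sec last}.

\section{Preliminaries and statement of the main results}\label{sec prelim}

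\subsection{Stability under perturbations}\label{sec stable}

The following notions come from~\cite{KT05}, and are those used in~\cite{Gil16}. Let $\R_+=[0,\infty)$. The class $\kl$ consists of the functions $\beta:\R_+\times\R_+\to\R_+$ which in the first variable are continuous, strictly increasing and zero at zero, and in the second variable are non-increasing with limit zero.

Suppose that $\sigma:\Omega\to\R_+$ and that each closed ball $B[x,\sigma(x)]$ lies in $\Omega$. Call $\{x_n\}_{n=0}^\infty\subseteq\Omega$ a \emph{$\sigma$-orbit} if there are points $y_n$ such that
\begin{align}\label{def orbit}
y_n\in B[x_n,\sigma(x_n)],\qquad x_{n+1}\in B[Ty_n,\sigma(Ty_n)]\qquad(n\ge0).
\end{align}
These are the solutions of the inclusion denoted by $x_{n+1}\in T_\sigma x_n$ in~\cite{Gil16}. Given $\omega_1:\Omega\to\R_+$, let $\mathcal A_\sigma$ be the set of $x\in\Omega$ such that $\omega_1$ vanishes along every $\sigma$-orbit starting at $x$, and let $\mathcal A=\mathcal A_0$.

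\begin{defin}\label{def robust}
Let $\omega_1,\omega_2:\Omega\to\R_+$ be continuous. The iteration of $T$ is \emph{robustly $\kl$-stable} with respect to $(\omega_1,\omega_2)$ if there are $\beta\in\kl$ and a continuous $\sigma$ as above such that $\sigma>0$ on $\Omega\setminus\mathcal A$, $\mathcal A_\sigma=\mathcal A$, and every $\sigma$-orbit satisfies $\omega_1(x_n)\le\beta(\omega_2(x_0),n)$ for all $n$.
\end{defin}

We also consider the relaxed iteration with errors, familiar from the convex theory~\cite{EB92},
\begin{align}\label{inexact}
x_{n+1}=(1-\alpha_n)x_n+\alpha_n(Tx_n+w_n),\qquad x_0\in\Omega,\quad \alpha_n\in(0,1],\quad w_n\in X.
\end{align}
Its natural time variable is $t_n=\alpha_0+\dots+\alpha_{n-1}$.

\subsection{Statement of the main results}\label{sec state}

Fix $\eps=10^{-7}$ and $c=5\cdot10^{-5}$. No attempt is made to optimise numerical values. Let $K$ be a sufficiently large absolute constant, let $\Gamma(x)=(2+\|x\|)^{K(2+\|x\|)}$, and for $\theta>0$ define
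\begin{align*}
\sigma_\theta(x)&=\theta\, m\min\{1,u(x),d(x)\}, & \omega(x)&=\Gamma(x)\sqrt{E(x)}\;u(x)^{-m} &&\text{if }\lambda<1,\\
\sigma_\theta(x)&=\theta\min\{1,u(x)\}\min\{1,d(x)\}, & \omega(x)&=\Gamma(x)\,u(x)^{-1} &&\text{if }\lambda=1.
\end{align*}

\begin{thm}\label{thm kl}
Let $\sigma=\sigma_\theta$ with $\theta=10^{-8}$.
\begin{enumerate}
\item[(a)] If $\lambda\in[0,1)$, every $\sigma$-orbit converges to a point $x_\infty\in S\cap L$, and for all $n$,
\begin{align*}
\|x_n-x_\infty\|\le\omega(x_0)\,e^{-cmn},\qquad E(x_n)\le17E(x_0)\,e^{4E(x_0)-2cmn}.
\end{align*}
With this $\sigma$, the iteration is robustly $\kl$-stable with respect to $(d,\omega)$ and to $(E,E)$.
\item[(b)] If $\lambda=1$, every $\sigma$-orbit converges to a point $x_\infty=sa$ with $s>1$, and for all $n$,
\begin{align*}
\|x_n-x_\infty\|\le\omega(x_0)\,e^{-n/\omega(x_0)}.
\end{align*}
With this $\sigma$, the iteration is robustly $\kl$-stable with respect to $(\omega_1,\omega)$, where $\omega_1$ is the distance to the ray $\{sa~|~s\ge1\}$.
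\item[(c)] Let $\lambda\in[1/2,1]$. If $\sigma$ is replaced by a function which is at least $\sigma_2$ near some point of $S\cap L$, then there is a $\sigma$-orbit which does not converge to a fixed point of $T$.
\end{enumerate}
\end{thm}

Parts (a) and (b) follow from the next two theorems. In the first, the errors need not vanish on $S\cap L$, and near $M^\perp$ only an error pointing towards $M^\perp$ has to be small compared with $u$. The conclusion is an input-to-state stability estimate of the kind studied in~\cite{JW01}.

\begin{thm}\label{thm secant}
Let $\lambda\in[0,1)$ and $\delta\in[0,1]$. Suppose that the errors in~\eqref{inexact} satisfy
\begin{align}\label{err secant}
\|w_n\|\le\eps m\min\{1,d(x_n)+\delta\},\qquad \ip{w_n}{\nu(x_n)}\ge-\eps m\,u(Tx_n).
\end{align}
Then for all $n$ we have $x_n\in\Omega$ and
\begin{align}
E(x_n)&\le4E(x_0)\,e^{2E(x_0)-2cmt_n}+500\delta^2,\label{bound E}\\
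d(x_n)&\le\omega(x_0)\,e^{-cmt_n}+32\delta.\label{bound d}
\end{align}
If $\delta=0$ and $t_n\to\infty$, there is $x_\infty\in S\cap L$ such that $\|x_n-x_\infty\|\le5\,\omega(x_0)e^{-cmt_n}$ for all $n$.
\end{thm}

\begin{thm}\label{thm tangent}
Let $\lambda=1$. Suppose that in~\eqref{inexact} we have $t_n\to\infty$ and
\begin{align}\label{err tangent}
\|w_n\|\le\eps\,u(Tx_n)\min\{1,d(Tx_n)\}.
\end{align}
Then $x_n\in\Omega$ for all $n$, and there is $s>1$ such that $\|x_n-sa\|\le\omega(x_0)e^{-t_n/\omega(x_0)}$ for all $n$.
\end{thm}

The last theorem shows that the factor $m$ in the exponent of~\eqref{bound d}, the power of $u$ in $\omega$, and the super-exponential growth of $\Gamma$ are all of the right order, even for the exact iteration. Let $N(R,\eta,\gamma)$ be the least $N$ such that $\|T^nx-x^*\|\le\gamma$ whenever $n\ge N$, $\|x\|\le R$ and $u(x)\ge\eta$.

\begin{thm}\label{thm complexity}
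There are absolute constants $C$ and $R_0$ such that for all $\lambda\in[1/2,1)$, $R\ge R_0$ and $\eta,\gamma\in(0,1/8]$,
\begin{align*}
\frac1C\,N(R,\eta,\gamma)\le\frac{R\log R+\log(1/\gamma)}{1-\lambda}+\log\frac1\eta\le C\,N(R,\eta,\gamma).
\end{align*}
\end{thm}

\begin{remark}
For $\lambda=1$, Theorem~\ref{thm kl} also yields a Lyapunov function as in~\cite{Gil16}, by a standard converse construction. Put $V(x)=\sum_{n\ge0}2^n\exp(-1/\omega_1(T^nx))$. By part (b) the series converges locally uniformly on $\Omega$. Hence $V$ is continuous, $V\ge e^{-1/\omega_1}>0$, and $V(Tx)\le V(x)/2$. \qede
\end{remark}

\begin{remark}
For $\lambda=1$ the rate has to deteriorate with $u(x_0)$ as stated. If $x_0=a+s\nu$, with $s>0$ and $\nu\in M$ a unit vector, then Proposition~\ref{prop energy} below gives $d(T^nx_0)\le s$, and so $u(T^nx_0)\ge s(1+s)^{-n}\ge se^{-sn}$. The range of $\alpha_n$ cannot be enlarged either: for $\alpha>1$, the map $(1-\alpha)I+\alpha T$ sends the sphere of radius $\alpha/(\alpha-1)$ into $M^\perp$. \qede
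\end{remark}

\section{Proof of Theorem~\ref{thm secant}}\label{sec secant}

From now on $C$ denotes a positive absolute constant which may change from line to line. Let $\zeta(x)=\ip{x-a}{a}$, so that $|\zeta|\le\min\{d,\sqrt E\}$. When a point $x\in\Omega$ is fixed, we write $u,d,\nu,E,\zeta$ for the values at $x$, and put
\begin{align*}
r=\|x\|,\qquad \bar r=\max\{1,r\},\qquad p=u/r,\qquad q=Qx/r,\qquad J=\|q-a\|^2.
\end{align*}
A subscript $n$ indicates that $x=x_n$. We have $p^2+\|q\|^2=1$ and $Tx=p\nu+(r-1)q+a$. In particular $u(Tx)=p$, $\nu(Tx)=\nu$ and $Tx-x^*=(u-\rho)\nu+(r-1)(q-p\nu)$. Since $|r-1|\le d$, it follows that
\begin{align}\label{d T}
d(Tx)^2=(p-\rho)^2+(r-1)^2\|q\|^2,\qquad d(Tx)\le2d.
\end{align}
Also, $\zeta(Tx)=(r-1)\ip qa$, and since $p^2-m=\lambda^2-\|q\|^2$,
\begin{align}\label{drift}
\zeta(Tx)-\zeta(x)=\ip{a-q}{a}=\tfrac12(J+p^2-m).
\end{align}
Finally, the formula $\varphi(t)=\int_1^t\frac{s-1}{s}\,ds$ gives
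\begin{align}\label{phi}
\frac{(t-1)^2}{2\max\{1,t\}}\le\varphi(t)\le\frac{(t-1)^2}{2\min\{1,t\}}\qquad(t>0).
\end{align}

\begin{prop}\label{prop energy}
Let $\lambda\in[0,1]$ and $x\in\Omega$, and put $D=D(x)=E(x)-E(Tx)$. Then
\begin{align}\label{identity}
D=rJ+\tfrac12p^2(r-1)^2+m\,\varphi(r)\ \ge\ \frac{(p^2+m)\,d^2}{4\bar r}.
\end{align}
\end{prop}

\begin{proof}
Use the first line of~\eqref{def E}. Its first term decreases by
\begin{align*}
\|rq-a\|^2-(r-1)^2\|q\|^2=rJ+(r-1)(\|q\|^2-\lambda^2)=rJ+(r-1)(m-p^2),
\end{align*}
and the remaining terms decrease by $\frac12p^2(r^2-1)-m\log r$. Adding these gives the identity.

As $\|x^*\|=1$, we have $d^2=(r-1)^2+r\|x/r-x^*\|^2=(r-1)^2+r\big((p-\rho)^2+J\big)$. Moreover $(p+\rho)|p-\rho|=\big|\lambda^2-\|q\|^2\big|\le(\|q\|+\lambda)\sqrt J$. Since $(p,\|q\|)$ and $(\rho,\lambda)$ are unit vectors in $\R^2$,
\begin{align*}
(p^2+m)\big((p-\rho)^2+J\big)\le\big((\|q\|+\lambda)^2+(p+\rho)^2\big)J\le4J.
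\end{align*}
By~\eqref{phi}, $\frac12p^2(r-1)^2+m\varphi(r)\ge(p^2+m)(r-1)^2/(2\bar r)$. The inequality follows.
\end{proof}

For $\lambda<1$, summing~\eqref{identity} along an orbit already recovers the convergence theorem of~\cite{Ben15}. However, $D$ can be much smaller than $m\min\{1,E\}$, so a single step does not show the correct rate. We add a small correction to $E$, following a common way of making a Lyapunov function strict (see~\cite{MM09}). Define
\begin{align*}
\chi(x)=\max\{\zeta(x),\,-4\zeta(x)-1\}.
\end{align*}
This function is convex, satisfies $|\chi(x)-\chi(y)|\le4|\zeta(x)-\zeta(y)|\le 4\|x-y\|$ and $|\chi|\le4|\zeta|$, and equals $\zeta$ wherever $\zeta\ge-1/5$.

\begin{prop}\label{prop strict}
Let $\lambda<1$ and $x\in\Omega\setminus(S\cap L)$, and put $G=(1+1/E)D$. Then
\begin{align*}
-G+\frac{\chi(Tx)-\chi(x)}{600}\le-\frac{m\bar r}{4800}.
\end{align*}
\end{prop}

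\begin{proof}
It is enough to show that
\begin{align}\label{chi claim}
\chi(Tx)-\chi(x)+m/4\le300\,G.
\end{align}
Indeed, the left side in the proposition is then at most $-G/2-m/2400$. This suffices if $r\le2$, while for $r\ge2$ we have $G\ge m\varphi(r)\ge mr/8$. We prove~\eqref{chi claim} in three cases.

\emph{Case 1: $r\le1/4$.} Here $G\ge m\varphi(1/4)\ge m/2$. By~\eqref{drift}, $-m/2\le\zeta(Tx)-\zeta\le2$. If $m\ge1/4$, then $\chi(Tx)-\chi(x)\le8\le32m$. If $m<1/4$, then $\zeta\le r-\lambda^2\le-1/2$, and so $\chi(x)=-4\zeta-1\ge1\ge\zeta(Tx)$. Since also $-4\zeta(Tx)-1\le\chi(x)+2m$, we get $\chi(Tx)-\chi(x)\le2m$. Either way, the left side of~\eqref{chi claim} is at most $33m\le66G$.

\emph{Case 2: $r>1/4$ and $d\ge1/5$.} Since $\bar r\le1+d$, \eqref{identity} gives $J\le4D$ and $p^2+m\le120D$. By~\eqref{drift}, the left side of~\eqref{chi claim} is at most $2J+\frac94(p^2+m)\le278D$.

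\emph{Case 3: $d<1/5$.} Now $4/5<r<6/5$, and both $|\zeta|$ and $|\zeta(Tx)|$ are less than $1/5$. Hence
\begin{align*}
\chi(Tx)-\chi(x)=\tfrac12(J+p^2-m)\le D+\tfrac12(p^2-m),
\end{align*}
which gives~\eqref{chi claim} if $p^2\le m/2$. Otherwise $u=rp\ge\rho/2$, so $E\le\frac32d^2$ by~\eqref{def E} and~\eqref{phi}. Then $G\ge D/E\ge p^2/8$ by~\eqref{identity}, and the left side of~\eqref{chi claim} is at most $5G$.
\end{proof}

If $\dim M>1$, errors can turn the vector $\nu(x)$, and $E$ is not convex. For a unit vector $\nu\in M$ we therefore define, on the half-space $H_\nu=\{y~|~\ip y\nu>0\}\subseteq\Omega$,
\begin{align*}
E_\nu(y)=\|Qy-a\|^2+\tfrac12\|Py-\rho\nu\|^2+m\,\varphi\Big(\frac{\ip y\nu}{\rho}\Big)=E(y)+m\log\frac{u(y)}{\ip y\nu}.
\end{align*}
This function is convex, and $E_\nu(y)\ge E(y)$, with equality if $\nu(y)=\nu$.

\begin{prop}\label{prop error}
Let $\lambda<1$, $y\in\Omega$, $\nu=\nu(y)$ and $\xi\ge d(y)/2$. If $\|w\|\le\eps m\min\{1,\xi\}$ and $\ip w\nu\ge-\eps m\,u(y)$, then $y+w\in H_\nu$ and
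\begin{align*}
E_\nu(y+w)\le E(y)+50\,\eps m\,\xi\min\{1,\xi\}.
\end{align*}
\end{prop}

\begin{proof}
Let $s=\ip{y+w}\nu$. Then $s\ge(1-\eps)u(y)>0$ and $|s-\rho|\le d(y)+\|w\|\le3\xi$. In passing from $y$ to $y+w$, the sum of the two quadratic terms of $E_\nu$ grows by at most $2d(y)\|w\|+\|w\|^2\le5\xi\|w\|$. By convexity, the third term grows by at most $\rho(s-\rho)\ip w\nu/s$. If $s\ge\rho/2$, this is at most $6\xi\|w\|$. If $s<\rho/2$, it is at most $\eps m^2/(1-\eps)$, and in this case $\rho\le6\xi$, so that $m\le36\,\xi\min\{1,\xi\}$. The bound follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm secant}]
Define $W=E\exp(E+\chi/600)$ on $\Omega$. Since $|\chi|\le4\sqrt E\le2(1+E)$,
\begin{align}\label{W E}
E/2\le W\le2Ee^{2E}.
\end{align}
Consider one step $x'=(1-\alpha)x+\alpha(Tx+w)$, and put $\xi=d+\delta$. By~\eqref{d T} and~\eqref{err secant}, Proposition~\ref{prop error} applies to $y=Tx$. Thus $x'\in H_\nu\subseteq\Omega$, and by the convexity of $E_\nu$ and $\chi$,
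\begin{align*}
E(x')-E(x)&\le\alpha\big(-D+50\,\eps m\,\xi\min\{1,\xi\}\big),\\
\chi(x')-\chi(x)&\le\alpha\big(\chi(Tx)-\chi(x)+4\eps m\big).
\end{align*}
We have $\xi\le3\bar r$, and $\xi^2\le6\max\{E,\delta^2\}$ by~\eqref{E d}. If $E\le\delta^2$, it follows that $E(x')\le2\delta^2$, and so $W(x')\le4e^4\delta^2$. If $E>\delta^2$, then the inequality $t\le e^{t-1}$ and Proposition~\ref{prop strict} give
\begin{align*}
\frac{W(x')}{W(x)}&\le\exp\Big[\Big(1+\frac1E\Big)\big(E(x')-E(x)\big)+\frac{\chi(x')-\chi(x)}{600}\Big]\\
&\le\exp\Big[\alpha m\Big(-\frac{\bar r}{4800}+50\eps(3\bar r+6)+\eps\Big)\Big]\le e^{-2cm\alpha}.
\end{align*}
By induction $W(x_n)\le\max\{W(x_0)e^{-2cmt_n},4e^4\delta^2\}$, and~\eqref{bound E} follows from~\eqref{W E}.

To prove~\eqref{bound d}, let $R=2+r_0$, and let $N\le\infty$ be the first index with $r_N\le2$. If $N<\infty$, then
\begin{align}\label{E N}
E_N\le11-m/2-m\log(u_N/\rho)\le11-m\log u_N.
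\end{align}
Hence, by~\eqref{E d} and by~\eqref{bound E} for the sequence started at $x_N$,
\begin{align}\label{after N}
d_n\le C\sqrt{E_N}\,u_N^{-m}e^{-cm(t_n-t_N)}+32\delta\qquad(n\ge N).
\end{align}
This settles the case $N=0$. Suppose that $N>0$, so that $d_0\ge1$ and $E_0\ge1/2$. The norm $b(x)=\|Px\|+\|Qx\|$ satisfies $\|x\|\le b(x)\le2\|x\|$, and if $r>2$ then
\begin{align*}
b(Tx)\le b(x)-(r-1)p-\|q\|+\lambda\le b(x)-(1-\lambda)\le b(x)-m/2.
\end{align*}
Therefore $b(x_{n+1})\le b(x_n)-\alpha_nm/4$ for $n<N$, which implies
\begin{align}\label{before N}
r_n\le2R,\qquad mt_n\le8R\qquad(n\le N).
\end{align}
As $\sqrt{E_0}\,u_0^{-m}\ge1/(2R)$, this gives~\eqref{bound d} for $n\le N$, provided $K$ is large. For $n<N$, \eqref{err secant} and the weighted arithmetic-geometric mean inequality give
\begin{align*}
u_{n+1}\ge\ip{x_{n+1}}{\nu_n}\ge u_n\Big(1-\alpha_n+\alpha_n\frac{1-\eps}{r_n}\Big)\ge u_n(4R)^{-\alpha_n}.
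\end{align*}
So if $N<\infty$, then $u_N^{-m}\le(4R)^{8R}u_0^{-m}$. By the first inequality in~\eqref{E N} and by~\eqref{def E}, we also have $E_N\le E_0+11+8R\log(4R)\le CR^2E_0$. Substituting these bounds and~\eqref{before N} in~\eqref{after N} gives~\eqref{bound d} for $n\ge N$.

Finally, let $\delta=0$ and $t_n\to\infty$, and put $\tau_n=\omega(x_0)e^{-cmt_n}$. If $\tau_k\le\rho/2$, then $u_{k+1}\ge\rho/2$. The vector $Px_{k+1}$ differs from a positive multiple of $\nu_k$ by $\alpha_kPw_k$, and so
\begin{align*}
\|x_{k+1}^*-x_k^*\|=\rho\|\nu_{k+1}-\nu_k\|\le\frac{2\rho\,\alpha_k\|w_k\|}{u_{k+1}}\le4\eps m\alpha_k\tau_k\le\tau_k-\tau_{k+1}.
\end{align*}
Thus $x_n^*$ converges to some $x_\infty\in S\cap L$, and $\|x_n-x_\infty\|\le2\tau_n$ whenever $\tau_n\le\rho/2$. For the remaining $n$ we have $\|x_n-x_\infty\|\le\tau_n+2\rho\le5\tau_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm tangent}}\label{sec tangent}

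In this section $\lambda=1$. Then $d(x)=\|x-a\|$, and $\sqrt{E(x)}$ is the distance from $x$ to $a$ in a norm dominated by $\|\cdot\|$. For $x\in\Omega$ put
\begin{align*}
h=\ip xa=1+\zeta,\qquad g=\zeta(Tx)-\zeta(x)=1-h/r\in[0,2].
\end{align*}
The errors allowed by~\eqref{err tangent} may increase $E$, so we use an angle instead. Let $Z(x)=(\zeta(x),u(x))\in\R^2$. The map $Z$ is $1$-Lipschitz and $|Z|\le d$. For $x\in\Omega$, let $\vartheta(x)\in(0,\pi)$ be the polar angle of $Z(x)$.

\begin{prop}\label{prop angle}
Let $x\in\Omega$, $\alpha\in(0,1]$ and $\|w\|\le\eps p\min\{1,d(Tx)\}$. Then $x'=(1-\alpha)x+\alpha(Tx+w)$ belongs to $\Omega$, and
\begin{align*}
\vartheta(x)-\vartheta(x')\ge\alpha\Big(\frac p{12}-61g\Big).
\end{align*}
\end{prop}

\begin{proof}
The map $Z$ is affine on the segment from $x$ to $Tx$. Hence
\begin{align}\label{Z step}
Z(x')=(1-\alpha)(\zeta,u)+\alpha(\zeta+g,p)+\alpha f,\qquad\text{where }|f|\le\|w\|.
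\end{align}
In particular $u(x')>0$. Since $u(\zeta+g)-\zeta p=p\big(\zeta^2+h(r-h)\big)$, the quantity
\begin{align*}
\Delta=u\,\zeta(x')-\zeta\,u(x')=|Z(x)|\,|Z(x')|\sin\big(\vartheta(x)-\vartheta(x')\big)
\end{align*}
satisfies
\begin{align}\label{det}
\Delta\ge\alpha p\big(\zeta^2+h(r-h)\big)-\alpha|Z(x)|\,\|w\|.
\end{align}

Suppose first that $g\le1/2$. Then $r\le2h$, so $d^2=\zeta^2+r^2-h^2\le3\big(\zeta^2+h(r-h)\big)$. By~\eqref{d T}, $\|w\|\le2\eps pd$ and $|Z(x')|\le3d$. Thus $\Delta\ge\alpha pd^2/4$ and $\sin(\vartheta(x)-\vartheta(x'))\ge\alpha p/12$. As $|\vartheta(x)-\vartheta(x')|<\pi$, this implies $\vartheta(x)-\vartheta(x')\ge\alpha p/12$.

Suppose now that $g>1/2$. It is then enough to prove $\vartheta(x')-\vartheta(x)\le30\alpha$. If $|Z(x)|<1/2$, then $r-h>h>1/2$, so $\Delta>0$ by~\eqref{det}, and $\vartheta(x')<\vartheta(x)$. If $|Z(x)|\ge1/2$, then by~\eqref{Z step}, $|Z(x')-Z(x)|\le\alpha(u+4)\le9\alpha|Z(x)|$. The angle between two non-zero vectors $z,z'$ is at most $\pi|z'-z|/|z|$, and so $\vartheta(x')-\vartheta(x)\le9\pi\alpha\le30\alpha$.
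\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm tangent}]
Let $R=2+r_0$. By Proposition~\ref{prop angle} the sequence stays in $\Omega$. By Proposition~\ref{prop energy} and the triangle inequality,
\begin{align}\label{sqrt E}
\zeta_n\le\sqrt{E_n}\le d_0+\eps\sum_{k<n}\alpha_kp_k.
\end{align}
By Proposition~\ref{prop angle} and~\eqref{Z step}, the function $62\zeta-\vartheta$ increases in step $k$ by at least $\alpha_k\big(g_k+(\frac1{12}-62\eps)p_k\big)$. Summing and using~\eqref{sqrt E}, we obtain
\begin{align*}
\sum_{k<n}\alpha_k\Big(g_k+\big(\tfrac1{12}-124\eps\big)p_k\Big)\le\pi+124d_0.
\end{align*}
Together with~\eqref{sqrt E} and~\eqref{E d}, this shows that for some $R_1\in[R,CR]$,
\begin{align}\label{summable}
\sum_{k=0}^\infty\alpha_k(g_k+p_k)\le R_1,\qquad \sup_nr_n\le R_1.
\end{align}

Let $N\le\infty$ be the first index with $\zeta_N\ge2u_N$. We first bound $u_n$ from below up to time $N$. Consider a step from $x=x_n$ to $x'=x_{n+1}$ with $n<N$. By~\eqref{d T}, $d(Tx)\le p+|r-1|$. Hence~\eqref{Z step} and the concavity of the logarithm give
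\begin{align}\label{log u}
\log u(x)-\log u(x')\le\alpha\big[\log r+2\eps\min\{1,p+|r-1|\}\big].
\end{align}
If $r\le1$, the bracket is at most $2\eps p$, because $\log r\le r-1$. If $r>1$, then
\begin{align*}
\log r\le\Big(1-\frac1r\Big)(1+\log r),\qquad \min\{1,r-1\}\le2\Big(1-\frac1r\Big),\qquad 1-\frac1r=g+\frac\zeta r\le g+2p.
\end{align*}
In both cases the bracket in~\eqref{log u} is at most $C(g+p)\log R$. By~\eqref{summable}, for all $n\le N$,
\begin{align*}
u_n\ge\eta:=u_0R^{-CR},
\end{align*}
where we take $C\ge1$, so that $\eta\le1$. Thus $p_n\ge\eta/R_1$ for these $n$. Since $t_n\to\infty$, \eqref{summable} shows that $N$ is finite and $t_N\le R_1^2/\eta$.

Next consider a step from a point $x=x_n$ with $\zeta\ge2u$. Then $r-1\ge\zeta\ge u\ge p$, and so
\begin{align*}
\|w\|\le\eps p(p+r-1)\le2\eps p(r-1)=2\eps(u-p).
\end{align*}
By~\eqref{Z step}, $u(x')\le u-\alpha(1-2\eps)(u-p)$ and $\zeta(x')\ge\zeta-2\eps\alpha(u-p)$. Hence neither $\zeta-u$ nor $\zeta-2u$ decreases in this step. It follows that for all $n\ge N$,
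\begin{align}\label{cone}
\zeta_n\ge2u_n,\qquad r_n-1\ge\zeta_n\ge\zeta_N-u_N\ge\eta.
\end{align}
Write $x=Px+ha+v$, and consider the seminorm $b(x)=u+\|v\|\le2\|x\|$, which vanishes exactly on $\R a$. The operator $T$ multiplies $v$ by $1-1/r$. Put $\kappa=\eta/(2R_1)$. For $x=x_n$ with $n\ge N$, we have $u-p=u(r-1)/r\ge2\kappa u$ and $1/r\ge\kappa$, and therefore
\begin{align*}
b(x')\le b(x)-\alpha\big((1-4\eps)(u-p)+\|v\|/r\big)\le(1-\alpha\kappa)\,b(x).
\end{align*}
Moreover, $g\le r-h\le b(x)$, so that
\begin{align*}
\|x'-x\|\le\alpha\big(u-p+\|v\|/r+g+\|w\|\big)\le3\alpha\,b(x)\le\frac3\kappa\big(b(x)-b(x')\big).
\end{align*}
Consequently $x_n$ converges to a point $sa$, where $s\ge1+\eta$ by~\eqref{cone}, and
\begin{align*}
\|x_n-sa\|\le\frac{6R_1}\kappa\,e^{-\kappa(t_n-t_N)}\qquad(n\ge N).
\end{align*}
For $n<N$ we have $\|x_n-sa\|\le2R_1$. If $K$ is large, then $\omega(x_0)\ge\max\{t_N,18R_1/\kappa\}$, and each of the last two bounds is at most $\omega(x_0)e^{-t_n/\omega(x_0)}$ in its range of $n$.
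\end{proof}

\section{Proof of Theorem~\ref{thm kl} and Theorem~\ref{thm complexity}}\label{sec last}

For the lower bounds, where $\lambda\ge1/2$, we work in the plane spanned by a unit vector $\nu\in M$ and $a$. In the coordinates $x=u\nu+ha/\lambda$ with $u>0$, formula~\eqref{for T} becomes
\begin{align}\label{plane}
T(u,h)=\Big(\frac ur,\ h+\lambda-\frac hr\Big),\qquad r=\sqrt{u^2+h^2}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm kl}]
The formula for $\sigma$ defines a $2\theta$-Lipschitz function on $X$, and $\sigma\le\theta u$, so $B[x,\sigma(x)]\subseteq\Omega$ for $x\in\Omega$. Let $x_n$ and $y_n$ be as in~\eqref{def orbit}, and put $w_n=y_{n+1}-Ty_n$. Then
\begin{align*}
\|w_n\|\le\sigma(Ty_n)+\sigma(x_{n+1})\le3\sigma(Ty_n).
\end{align*}
Since $6\theta\le\eps$ and $d(Ty_n)\le2d(y_n)$, the sequence $\{y_n\}$, with $\alpha_n=1$, satisfies the hypotheses of Theorem~\ref{thm secant} with $\delta=0$ if $\lambda<1$, and those of Theorem~\ref{thm tangent} if $\lambda=1$. Let $x_\infty$ be its limit. In both cases $\sigma(x_\infty)=0$, so $\|x_n-y_n\|\le2\theta\|x_n-x_\infty\|$, and hence
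\begin{align*}
\|x_n-x_\infty\|\le2\|y_n-x_\infty\|.
\end{align*}
We have $\|y_0\|\le\|x_0\|+1$ and $u(y_0)\ge u(x_0)/2$. If $\lambda<1$, then Proposition~\ref{prop error} with $\xi=d(y)$ shows that $E\le2E(y)$ on $B[y,\sigma(y)]$ for every $y\in\Omega$, and in particular $E(y_0)\le2E(x_0)$. The bounds on $\|x_n-x_\infty\|$ in (a) and (b) now follow after increasing $K$. For $\lambda<1$, \eqref{bound E} also gives
\begin{align*}
E(x_{n+1})\le2E(Ty_n)\le2E(y_n)\le16E(x_0)\,e^{4E(x_0)-2cmn},
\end{align*}
which implies the second bound in (a).

The functions $se^{-cmt}$, $17se^{4s-2cmt}$ and $se^{-t/s}$ (the last taken to be zero at $s=0$) are of class $\kl$. If $\lambda<1$, then $\sigma$ vanishes in $\Omega$ exactly on $S\cap L$, which consists of fixed points, and so $\mathcal A_\sigma=\mathcal A=S\cap L$. If $\lambda=1$, then $\sigma$ and $\omega_1$ are positive on $\Omega$, and $\mathcal A_\sigma=\mathcal A=\emptyset$. This proves (a) and (b).

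For (c), let first $\lambda<1$, and choose $\nu$ so that the given point is $x^*=(\rho,\lambda)$. The derivative of~\eqref{plane} at $x^*$ (cf.~\cite{BS11}) is
\begin{align*}
\lambda\begin{pmatrix}\lambda&-\rho\\ \rho&\lambda\end{pmatrix},
\end{align*}
that is, $\lambda$ times a rotation. So on the circle of radius $s$ about $x^*$ we have $d(Tx)=(\lambda+o(1))s$, uniformly as $s\to0$. Now $\lambda(1+2m)-1=(1-\lambda)(2\lambda(1+\lambda)-1)>0$. Thus for small $s$, every $x$ on this circle satisfies
\begin{align*}
d(Tx)\le s\le(1+2m)\,d(Tx)=d(Tx)+\sigma_2(Tx).
\end{align*}
Hence $B[Tx,\sigma(Tx)]$ meets the circle, and there is a $\sigma$-orbit which never leaves it. The circle contains no fixed point.

If $\lambda=1$, take $x=(s,1)$. As $s\to0$, we have $\|Tx-x\|=(\frac12+o(1))s^2$ and $\sigma_2(Tx)=(2+o(1))s^2$. For small $s$, the constant sequence $x_n=x$ is therefore a $\sigma$-orbit, although $Tx\ne x$.
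\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm complexity}]
Write $N=N(R,\eta,\gamma)$ and $\mu=1-\lambda$, so that $\mu\le m\le2\mu$. Since $T$ preserves $\nu$, we have $\|T^nx-x^*\|=d(T^nx)$. If $\|x\|\le R$ and $u(x)\ge\eta$, then $E(x)\le3R^2+m\log(1/\eta)\le3R^2\eta^{-m}$, and so $\omega(x)\le R^{CR}\eta^{-2m}$. The upper bound on $N$ follows from~\eqref{bound d}. For the lower bound we construct two exact orbits of~\eqref{plane}.

\emph{An orbit which stays close to $M^\perp$.} Let $k=\lfloor(R-6)/\mu\rfloor$ and $x_0=(\eta,h_0)$, where $h_0\in[2+k\mu,5+k\mu]$. Then $\|x_0\|\le R$. Put $f(h)=h+\lambda-\sign h$. Since $1-|h|/r\le(u/r)^2$, we have
\begin{align}\label{shadow}
|h_{n+1}-f(h_n)|\le u_{n+1}^2\qquad\text{whenever }h_n\ne0.
\end{align}
As $h_{n+1}\ge h_n-\mu$, we have $h_n\ge2+(k-n)\mu$ for $n\le k$. Thus $u_n\le2^{-n}$ for these $n$, and if $R_0$ is large,
\begin{align*}
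u_k\le\eta\prod_{i=1}^k(2+i\mu)^{-1}\le e^{-\Lambda},\qquad\text{where }\Lambda=\log\frac1\eta+\frac{R\log R}{8\mu}.
\end{align*}
Here we used that $k\ge R/(2\mu)$ and that at least half of the numbers $2+i\mu$ exceed $\sqrt R$. By~\eqref{shadow}, $0\le h_k-(h_0-k\mu)\le1/3$. By continuity, $h_0$ can therefore be chosen so that $h_k$ is any prescribed number $s\in[3,5]$.

Let $\ell=\lfloor\Lambda/4\rfloor$. The mean of $\log\dist(\cdot,2\Z)$ over an interval of length $2$ is $-1$. Hence we may choose $s\in[3,5]$ so that the numbers $\delta_j=\dist(s-j\mu,2\Z)\le1$ satisfy
\begin{align*}
\delta_0\delta_1\cdots\delta_{\ell-1}\ge e^{-\ell}.
\end{align*}
Let $s_0=s$ and $s_{j+1}=f(s_j)$. For $j<\ell$ we have, inductively, $s_j\equiv s-j\mu\pmod 2$ and $|s_j|\ge\delta_j\ge e^{-\ell}$. We claim that
\begin{align}\label{close}
|h_{k+j}-s_j|\le\tfrac12e^{-\ell}\qquad(0\le j<\ell).
\end{align}
Suppose that this holds for all indices $i<j$. For such $i$, the numbers $h_{k+i}$ and $s_i$ have the same sign, and $r_{k+i}\ge\delta_i/2$. So $u_{k+i+1}\le e^{-\Lambda}(2e)^\ell\le e^{-2\ell}$ for all $i<j$, and~\eqref{shadow} gives $|h_{k+j}-s_j|\le\ell e^{-4\ell}\le\frac12e^{-\ell}$. This proves~\eqref{close}.

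Let $i=\lceil1/\mu\rceil$, so that $i\mu\in[1,3/2]$. If $R_0$ is large, then $\ell\ge\max\{10,2i+2\}$. Since $|s_{\ell-1}-s_{\ell-1-i}|\ge\dist(i\mu,2\Z)\ge1/2$, one of these two indices, say $j$, satisfies $|s_j-\lambda|\ge1/4$. By~\eqref{close}, $d(x_{k+j})>1/8\ge\gamma$. Therefore
\begin{align}\label{lower one}
N\ge\ell/2\ge\Lambda/10.
\end{align}

\emph{An orbit which stays close to $x^*$.} Let $x_0=(\rho+1/6,\lambda)$. Then $\|x_0\|\le R$, $u_0\ge\eta$, and $1/72\le E_0\le1/36$ by~\eqref{phi}. By Proposition~\ref{prop energy} and~\eqref{E d}, $d\le1/4$ along the orbit, and hence $3/4\le r\le5/4$ and $\|q\|=h/r\ge1/5$. Consequently $\varphi(r)\le(r-1)^2$ and
\begin{align*}
\sqrt J=\frac{|p^2-m|}{\|q\|+\lambda}\le2(p+\rho)|p-\rho|.
\end{align*}
Substituting in~\eqref{identity} and comparing with~\eqref{d T}, we find
\begin{align}\label{D upper}
E_n-E_{n+1}\le C(p_n^2+m)\,d_{n+1}^2.
\end{align}
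Since $|\zeta_n|\le1/4$, summing~\eqref{drift} shows that
\begin{align}\label{sum p}
\sum_{n=i}^{i+j-1}(p_n^2+m)\le2mj+1\qquad(i,j\ge0).
\end{align}
By~\eqref{D upper} and~\eqref{E d}, $E_n\le E_{n+1}\exp(C(p_n^2+m))$, and so $E_N\ge e^{-C(mN+1)}$. On the other hand, by~\eqref{bound E} there is $j\le C/m$ such that $E_{N+j}\le E_N/2$. As $d_n\le\gamma$ for $n\ge N$, \eqref{D upper} and~\eqref{sum p} give
\begin{align*}
E_N/2\le E_N-E_{N+j}\le C\gamma^2.
\end{align*}
Thus $\log(1/\gamma)\le C(mN+1)$. By~\eqref{lower one}, $mN\ge1$ if $R_0$ is large, and so $\log(1/\gamma)/\mu\le CN$. Together with~\eqref{lower one}, this is the required lower bound.
\end{proof}

\end{document}
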